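# A Data-Rate Theorem for Independent Resampling Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent resampling selects each particle from its own group of $N$ proposals. In the original filter, $N$ equals the number $M$ of particles, so the cost is quadratic. We determine how small $N$ can be if the particles are to stay near the hidden state. The setting is a detectable linear Gaussian model with nondegenerate state noise, and proposals are drawn from the transition. Let $\Lambda$ be the product of the moduli of the eigenvalues on or outside the unit circle, of which we assume there is at least one. If $N\le\Lambda$, the state is lost under every selection rule. If $N>\Lambda$, the usual likelihood-based rule keeps the error of a typical particle bounded in probability for a number of steps polynomial in $M$, uniformly as the observation noise vanishes. We prove this for almost every transition matrix, for models whose eigenvalues all equal one, and whenever the observation matrix is one-to-one on the nondecaying modes. For every detectable model, resampling once per $L$ steps has threshold $\Lambda^L$ when $L$ is at least the state dimension. In particular, two proposals per particle suffice for the usual kinematic models in any dimension. This includes a model in which the classical filter diverges under noiseless observations, even as its number of particles tends to infinity.

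## I. Introduction

Let $\{X_k\in\mathbb R^d\}$ be a hidden process and $\{Y_k\in\mathbb R^p\}$ an observed one, related by
$$
X_k=FX_{k-1}+W_k,\qquad Y_k=HX_k+\sigma V_k,\qquad k\ge1. \tag{1}
$$
The variables $X_0\sim\mu_0=\mathcal N(0,Q_0)$, $W_k\sim\mathcal N(0,Q)$ and $V_k\sim\mathcal N(0,I)$ are independent. The matrices $Q_0$ and $Q$ are positive definite, $H$ has full row rank, and $0\le\sigma\le1$. A general positive definite observation covariance reduces to this form by whitening.

The classical Sampling Importance Resampling (SIR) filter [3] draws all its particles from one weighted sample. When the likelihood is sharp, they are all copies of a few points. Lamberti, Petetin, Desbouvries and Septier [1] avoid this by running Rubin's mechanism [4] separately for each particle. They prove a one-step variance reduction, and their experiments show better tracking in informative and high-dimensional models. The price is $M^2$ proposals for $M$ particles, which [2] lowers by reintroducing some dependence.

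We keep the groups independent and reduce their size $N$. A small group changes the proposal law only a little, so the question is whether selection can keep up with the dynamics. We show that the answer is governed by
$$
\Lambda=\prod_{j=1}^d\max(1,|\lambda_j|), \tag{2}
$$
where the $\lambda_j$ are the eigenvalues of $F$, at least one of which has modulus $\ge1$. The particles lose the state if $N\le\Lambda$. They track it if $N>\Lambda$, provided the model is detectable and meets one of the three conditions of Theorem 2. A block version needs detectability only. Tracking means that the error is bounded in probability over a horizon polynomial in $M$. We do not claim that a filter with fixed $N$ converges to the exact posterior.

The same number appears in the data-rate theorem of control theory [12], [13], where $\log_2\Lambda$ bits per step is the critical rate for following a linear system through a digital channel. Choosing one of $N$ proposals conveys at most $\log_2N$ bits, and our converse adapts the volume argument of that literature. Achievability there relies on a purpose-built encoder. Here nothing is designed: the likelihood of the current observation attains the limit, even when it sees only part of the state.

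Long-time results for particle filters, such as [5]–[8], compare a filter with globally normalized weights to the exact filter, for a given likelihood. Local interaction is studied in [9], [10], where the particles carry weights that restore consistency. Our particles carry no weights, and as $\sigma\to0$ the rule becomes the tournament selection of evolutionary algorithms [11]. We know of no earlier sharp stability threshold for it in a filtering problem.

Section II studies one resampling step. Section III states the threshold and the two propositions behind it. Section IV treats kinematic models and compares the result with classical SIR. All proofs are in the Appendix.

## II. Resampling viewed as a bounded reweighting

### A. The compound density

Let $P(x,\cdot)=\mathcal N(Fx,Q)$, and let $q=\mu P$ for some probability $\mu$. Given an observation $y$, call $r(x)=|Hx-y|$ the *residual* of $x$, and put $g(r)=e^{-r^2/2\sigma^2}$.

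Draw $N$ independent proposals from $q$, with residuals $r_1,\dots,r_N$, and select one with probability proportional to $g(r_j)$. When $\sigma=0$, select the smallest residual. By [1, Prop. 1], the selected point has density
$$
\tilde q_N(x)=s(r(x))\,q(x),\qquad 
s(\rho)=N\,\mathrm E\left[\frac{g(\rho)}{g(\rho)+\sum_{j=2}^Ng(r_j)}\right]. \tag{3}
$$
For $\sigma=0$, the ratio is the indicator of $\{\rho<\min_{j\ge2}r_j\}$.

### B. Properties of the selection factor

Put $v(\rho)=q(r>\rho)$ and $\varepsilon_a=Ne^{-a^2/2}$.

**Proposition 1.** *Let $N\ge2$. The following hold for all $\mu$, $y$, $\sigma\in[0,1]$ and $\rho,a>0$.*

*(a) The function $s$ is positive, nonincreasing and at most $N$. Moreover $s(r_0)\ge1/2$ for some $r_0>0$ depending only on $H,Q,N$.*

*(b) $s(\rho)\ge N v(\rho+a)^{N-1}/(1+\varepsilon_a)$ and $s(\rho+a)\le Nv(\rho)^{N-1}+\varepsilon_a$.*

*(c) $\tilde q_N(r>\rho+a)\le v(\rho)^N+\varepsilon_a$.*

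*(d) If $\varepsilon_a\le1/3$ and $q'\le q$ is a measure of mass $\phi$ carried by $\{r>\rho+a\}$, then*
$$\int s(r)\,dq'\le s(\rho)\phi-\phi^N/2 .$$

### C. Summary

Resampling multiplies the mass of a set by at most $N$. A particle with a small residual gains almost this full factor as long as few proposals have small residuals. None of these bounds deteriorates when the likelihood becomes sharp.

## III. Independent resampling with a fixed number of proposals

### A. The algorithm

We apply the static algorithm of [1] to the predictive mixture at each time. The initial particles are independent with law $\mu_0$.

> **Algorithm 1.** Given $\{x_{k-1}^i\}_{i=1}^M$ and $Y_k$, do the following independently for $1\le i\le M$.
>
> **S.** For $1\le j\le N$, draw a parent $x$ uniformly from the cloud, then draw $\tilde x^{i,j}\sim P(x,\cdot)$.
>
> **W.** Set $w^{i,j}\propto g(|H\tilde x^{i,j}-Y_k|)$, with $\sum_jw^{i,j}=1$.
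>
> **R.** Draw $x_k^i\sim\sum_jw^{i,j}\delta_{\tilde x^{i,j}}$.

One step uses $NM$ proposals. As $M\to\infty$, the empirical measure $\hat\mu_k$ follows the *flow*
$$
\mu_k(dx)=s_k(|Hx-Y_k|)\,(\mu_{k-1}P)(dx), \tag{4}
$$
where $s_k$ and $v_k$ are the functions of Section II for $q=\mu_{k-1}P$ and $y=Y_k$. We write $\hat x_k$ for a uniformly chosen particle. For $M=\infty$, it denotes a draw from $\hat\mu_k:=\mu_k$.

Split $\mathbb R^d=E_+\oplus E_-$ into the $F$-invariant subspaces associated with $|\lambda|\ge1$ and $|\lambda|<1$, and write $x=x^++x^-$. We assume $d_+=\dim E_+\ge1$. Note that $\Lambda=|\det F|_{E_+}|$.

### B. Too few proposals

**Theorem 1.** *Let $N\le\Lambda$, and replace steps **W** and **R** by any rule that keeps one proposal from each group. Then, for every $R$,*
$$
\Pr(|\hat x_k-X_k|\le R)\le C R^{d_+}b_k ,
$$
*where $b_k\to0$ and $b_k\le b_0(N/\Lambda)^k$. Neither $C$ nor $(b_k)$ depends on $M$, $\sigma$ or the rule.*

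The rule may even use the hidden state. When $N<\Lambda$, a union bound shows that, with high probability, no particle remains near $X_k$ after $O(\log M)$ steps.

### C. The threshold is attained

The model is *detectable* if no nonzero $e\in E_+$ satisfies $HF^je=0$ for all $j\ge0$. Call $F$ *nonresonant* if no ratio of two distinct eigenvalues of modulus $\ge1$ is a root of unity. Such ratios also matter in Kalman filtering with missing observations [14].

**Theorem 2.** *Assume that (1) is detectable and that one of the following holds:*

- *(C1) $H$ is one-to-one on $E_+$;*
- *(C2) $F$ is nonresonant and has no eigenvalue of modulus $1$;*
- *(C3) $F$ is nonresonant and has no eigenvalue of modulus $>1$.*

*If $N>\Lambda$, there is $\gamma>0$ such that Algorithm 1 satisfies*
$$
\lim_{R\to\infty}\ \sup_{0\le\sigma\le1}\ \sup_{1\le M\le\infty}\ \sup_{k\le M^\gamma}\ \Pr(|\hat x_k-X_k|>R)=0. \tag{5}
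$$

Under these assumptions, (5) therefore holds if and only if $N>\Lambda$. For $M=\infty$ it holds over all times. By Markov's inequality, it also holds for the coordinatewise median of the cloud.

Condition (C2) is satisfied by Lebesgue almost every $F$, and it allows a single scalar observation of a state with many unstable directions. Condition (C3) covers the kinematic models.

The theorem leaves out the models where (C1) fails and $F$ is resonant, or has eigenvalues both on and outside the unit circle. For these we prove the threshold only for a block algorithm. In that algorithm, each proposal is a segment of $L$ consecutive states, weighted by the product of its $L$ likelihoods.

**Corollary 1.** *For every detectable model (1) and every $L\ge d$, the block algorithm satisfies (5) if and only if $N>\Lambda^L$.*

### D. Interpretation as a competition between near and far particles

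A particle near the state has probability about $\Lambda^{-n}$ of being near it $n$ steps later, and selection can multiply its contribution by $N^n$. This suggests the threshold.

The difficulty is that a particle far from the state can have a small residual. If such particles were common, they would take the factor $N$ away from the near ones. The next two propositions resolve this. They concern flows (4) with $N\ge2$, started at any time, and all their constants are uniform in $\sigma$.

Put $W_0=X_0$, $V_0=0$ and $\omega_k=(W_k,V_k,X_k^-)$. Call time $k$ *$\Theta$-regular* if $|\omega_{k-i}|\le\Theta(1+i)$ for $0\le i\le k$. In that case, time $k-i$ is $\Theta(1+i)$-regular.

Let $B_k$ be the ball of radius $r_0/\|H\|$ centered at $X_k+\sigma H^T(HH^T)^{-1}V_k$. Residuals in $B_k$ are at most $r_0$. We follow the near mass $m_k=\mu_k(B_k)$.

For a partition $\tau=\{i=t_0<\dots<t_u=j\}$, put $c(\tau)=\sum_{w=1}^u\log(1+t_w-t_{w-1})$. Given a constant $A$, define the *gain*
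$$
G_{i,j}(\rho)=\max_\tau\Big\{\sum_{i<l<j,\ l\notin\tau}\log s_l(\rho)-Ac(\tau)\Big\}-(j-i)\log\Lambda, \tag{6}
$$
with $G_{i,i}=0$. The gain is superadditive, meaning $G_{i,j}+G_{j,l}\le G_{i,l}$. The finest partition shows that $G_{i,j}\ge-A'(j-i)$, where $A'=A\log2+\log\Lambda$.

**Proposition 2.** *There are constants $A,\theta>0$ and superadditive random variables $\Gamma_{i,j}$, functions of $(W,V)$ only, such that $\mathrm Ee^{\theta\Gamma_{i,j}}\le1$ and*
$$
\log m_j\ge\log m_i-A'(j-i)-\Gamma_{i,j}. \tag{7}
$$
*Moreover, for all $n,\Theta$ there is $\rho$ such that, if $j-i\le n$ and $j$ is $\Theta$-regular,*
$$
\log m_j\ge\log m_i+G_{i,j}(\rho)-\Gamma_{i,j}. \tag{8}
$$

The decaying modes are controlled separately. Choose a norm on $E_-$ for which $F$ is a strict contraction, and let $U(x)$ be a large enough power of the norm of $x^-$. Then, for some $C_0$,
$$
N\,PU\le U/2+C_0,\qquad N\,P(U^2)\le U^2/2+C_0. \tag{9}
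$$
Call $\mu$ *admissible* if $\mu(U)\le2C_0+2+\mu_0(U)$. Since $s_k\le N$, the flow preserves admissibility.

**Proposition 3.** *Under the assumptions of Theorem 2, for all $\delta,G>0$ there is $n$ with the following property. For all $\Theta,\rho>0$ there are $T\ge n$ and $R$ such that, if $k$ is $\Theta$-regular and the flow is started from an admissible law at time $k-T$ or earlier, then*
$$
\mu_k(|x-X_k|>R)\le\delta\qquad\text{or}\qquad G_{k-n,k}(\rho)\ge G .
$$

The reasons differ between the cases.

- Under (C1), a small residual places a particle near the state, up to its decaying component.
- Under (C2), a far trajectory that suddenly has a small residual can be perturbed in many ways without increasing its earlier residuals. Such trajectories therefore carry little mass.
- Under (C3), each far trajectory has a small residual only a bounded number of times. The near particles then keep a positive growth rate, which suffices because $\Lambda=1$.

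### E. Summary

Over each regular window, either most of the cloud ends near the state or the near mass grows by a large factor, up to a noise term. The near mass cannot exceed one, so the first case is the typical one.

## IV. Examples

### A. Kinematic models in any dimension

Suppose that the model is detectable and all eigenvalues of $F$ equal one. Then (C3) holds and $\Lambda=1$, so $N=2$ suffices. This covers the constant-velocity model of [1, Sec. IV-D], with any number of components, and the constant-acceleration model. The radius $R$ and the exponent $\gamma$ in (5) depend on the model, including its dimension.

### B. Comparison with the classical SIR filter

Consider the classical filter with $M'$ particles and proposals from the transition. As $\sigma\to0$ with $M'$ fixed, all its particles become copies of the best proposal, which we call $x_k^{\rm SIR}$. Put $K=QH^T(HQH^T)^{-1}$.

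**Proposition 4.** *Let $\sigma=0$, and suppose that $(I-KH)F$ has an eigenvalue $z$ with $|z|>1$. Then there is $C$ such that, for all $k\ge2$ and $R>0$,*
$$
\limsup_{M'\to\infty}\Pr(|x_k^{\rm SIR}-X_k|\le R)\le CR|z|^{-k}.
$$

The standard constant-acceleration model has
$$
F=\begin{pmatrix}1&1&1/2\\0&1&1\\0&0&1\end{pmatrix},\quad
Q=\begin{pmatrix}1/20&1/8&1/6\\1/8&1/3&1/2\\1/6&1/2&1\end{pmatrix},\quad H=(1\ \ 0\ \ 0).
$$
Here $K=(1,5/2,10/3)^T$, and the nonzero eigenvalues of $(I-KH)F$ solve $6z^2+13z+1=0$. One of them is approximately $-2.09$.

Give both filters $2M$ proposals per step. With noiseless observations and $M\to\infty$, the error of classical SIR grows exponentially in $k$. Resampling independently within $M$ pairs keeps the error bounded in probability.

## V. Conclusion

For tracking in the linear Gaussian models of Theorem 2, independent resampling does not need a quadratic budget. The smallest adequate group size is $\lfloor\Lambda\rfloor+1$, and no other rule for selecting within groups works with less. The guarantee is uniform as the likelihood sharpens, and its block form holds for every detectable model. We have not determined the best horizon exponent $\gamma$, nor whether (C1)–(C3) can be dropped when resampling takes place at every step.

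## Appendix

Throughout, $C$ denotes a constant that may change between occurrences.

### Proof of Proposition 1

If $r'\ge r+a$, then $g(r')/g(r)\le e^{-a^2/2}$, because $\sigma\le1$. The case $\sigma=0$ follows by taking limits, since ties have probability zero.

(a) The first claims follow from (3) and the full support of $q$. Since $HQH^T$ is positive definite, the density of $Hx$ under $q$ has a bound independent of $\mu$. Hence $v(r_0)^{N-1}\ge1/2$ for small $r_0$. When all competitors have residual above $r_0$, the ratio in (3) at $\rho=r_0$ is at least $1/N$.

(b) For the first bound, restrict (3) to the event that all competitors exceed $\rho+a$. For the second, the ratio at $\rho+a$ is at most $e^{-a^2/2}$ unless all competitors exceed $\rho$.

(c) If one proposal has residual at most $\rho$, those above $\rho+a$ have total normalized weight at most $\varepsilon_a$.

(d) Put $S=\sum_{j\ge2}g(r_j)$. Then
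$$
s(\rho)\phi-\int s(r)\,dq'=N\int\Big[\frac{g(\rho)}{g(\rho)+S}-\frac{g(r_1)}{g(r_1)+S}\Big]\,d\big(q'\otimes q^{\otimes(N-1)}\big).
$$
The integrand is nonnegative, so replacing $q$ by $q'$ gives a lower bound. By symmetry, that bound is at least $N\phi^N/(1+\varepsilon_a)-\phi^N\ge\phi^N/2$. ∎

### Proof of Theorem 1

Condition on $(X,Y)$, and let $\bar\mu_k$ be the law of $\hat x_k$. Each proposal has law $\bar\mu_{k-1}P$, so $\bar\mu_k\le N\bar\mu_{k-1}P$.

Let $\varphi$ be the density of $W_1^+$ on $E_+$, and put
$$\psi(t)=\sup\Big\{\int f\varphi:\ 0\le f\le t,\ \int f=1\Big\}.$$
This equals $t$ times the $\varphi$-probability of the level ellipsoid of volume $1/t$. So $\psi$ is continuous and nondecreasing, and $\psi(t)<t$.

If $x^+$ has density at most $b$, then $Fx^+$ has density at most $b/\Lambda$. Adding the state noise leaves a density at most $\psi(b/\Lambda)$. The density of $x^+$ under $\bar\mu_k$ is therefore bounded by $b_k$, where $b_0$ bounds it under $\mu_0$ and
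$$b_k=N\psi(b_{k-1}/\Lambda)<(N/\Lambda)\,b_{k-1}.$$
For $N\le\Lambda$ this recursion has no positive fixed point, so $b_k\downarrow0$. Integrating over the projection of the ball on $E_+$ gives the result. ∎

### Proof of Proposition 2

Let $i<j$ and $h=j-i$, and put $\Sigma_h=\sum_{l<h}F^lQ(F^l)^T$. The first and last terms of this sum show that $\Sigma_h^{-1/2}$ and $\Sigma_h^{-1/2}F^h$ are bounded uniformly in $h$. Hadamard's inequality in a real Jordan basis gives $\det\Sigma_h\le\Lambda^{2h}(1+h)^C$.

It follows that, for $x\in B_i$,
$$
P^h(x,B_j)\ge4\Lambda^{-h}(1+h)^{-C_1}e^{-C_1\Xi_{i,j}},
$$
where $C_1$ is a constant and
$$
\Xi_{i,j}=\Big|\Sigma_h^{-1/2}\sum_{i<l\le j}F^{j-l}W_l\Big|^2+|V_i|^2+|V_j|^2 .
$$

Suppose that $h$ and $\omega_i,\dots,\omega_j$ are bounded by given constants. Then this lower bound is bounded away from zero. For $\rho$ large, the probability that the chain $P$ started at $x$ has a residual above $\rho$ at some time in $(i,j)$ is less than half of the bound. Proposition 1(a) then gives
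$$
m_j\ge m_i\,\Lambda^{-h}(1+h)^{-C_1}e^{-C_1\Xi_{i,j}}\prod_{i<l<j}s_l(\rho). \tag{10}
$$
For $h=1$ there is no intermediate time, and (10) holds unconditionally.

Define $\Gamma_{i,i}=0$ and
$$\Gamma_{i,j}=\max_\tau\Big\{C_1\sum_w\Xi_{t_{w-1},t_w}-C_2\,c(\tau)\Big\}.$$
This is superadditive. For a fixed partition with $u$ pieces, the normalized sums of the $W_l$ are independent standard Gaussian vectors, and each $V_l$ occurs at most twice. Hence $\mathrm E\exp(\theta C_1\sum_w\Xi_{t_{w-1},t_w})\le C^u$ for small $\theta$. Summing over partitions,
$$
\mathrm Ee^{\theta\Gamma_{i,j}}\le\sum_{u\ge1}\Big(C\sum_{h\ge1}(1+h)^{-\theta C_2}\Big)^u\le1
$$
for $C_2$ large.

Put $A=C_1+C_2$. Multiplying (10) along the finest partition gives (7). Multiplying it along the maximizer in (6) gives (8). ∎

### Proof of Proposition 3

In this proof $(X,Y)$ is fixed and $k$ is $\Theta$-regular. Each statement that provides a length $T$ concerns flows started from an admissible law at time $k-T$ or earlier. Constants do not depend on $k$, $\sigma$, the starting law or the realization of $(X,Y)$.

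#### 1) Trajectories

Let $x_l=Fx_{l-1}+W_l'$ be the chain with kernel $P$ and the same starting law as the flow, and put $r_l=|Hx_l-Y_l|$. Let $\mathbb M_l$ be the law of this chain multiplied by $\prod_{j\le l}s_j(r_j)$, the product running over the times after the start.

By (4), $\mathbb M_l$ is a probability under which $x_l\sim\mu_l$ and the later noises are independent $\mathcal N(0,Q)$. Moreover,
$$
\mathbb M_l\le N^{l-j}\,\mathbb M_j\quad(j\le l),\qquad v_l(\rho)=\mathbb M_{l-1}(r_l>\rho). \tag{11}
$$

Put $e_k=x_k^+-X_k^+$ and $H_i=H(F|_{E_+})^{-i}$. By (9) and (11), the noises $W_l'$ and the components $x_l^-$ are bounded in probability on any window of fixed length. Solve the recursion for $e_k$ backwards. For all $T,\Theta,\epsilon$ we obtain a constant $D$ and an event $\mathcal E$, with $\mathbb M_l(\mathcal E^c)\le\epsilon$ for $k-T\le l\le k$, on which
$$
|x_k-X_k-e_k|\le D,\qquad |Hx_{k-i}-Y_{k-i}-H_ie_k|\le D\quad(0\le i<T). \tag{12}
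$$

We also use Schmidt's theorem [15]. It states that a nonzero complex linear recurrence sequence, in which no ratio of distinct characteristic roots is a root of unity, has a number of zeros bounded in terms of its order alone.

For $e\ne0$, detectability makes some coordinate of $i\mapsto H_ie$ a nonzero recurrence sequence of order at most $d$. So under (C2) or (C3) there is $q_*$ such that any $q_*+1$ of the maps $H_i$ have trivial common kernel. With (12), for every $\rho$ there is $R$ such that, on $\mathcal E$,
$$
|e_k|>R\quad\Longrightarrow\quad\#\{0\le i<T:\ r_{k-i}\le\rho\}\le q_*. \tag{13}
$$

#### 2) Cases (C1) and (C2)

For a finitely supported sequence $\xi=(\xi_i)_{i\ge0}$ in $E_+$, define
$$\mathrm{cost}(\xi)=\sum_{i\ge0}(1+i)\,|\xi_i-F\xi_{i+1}| .$$
The sequence $F^{-i}e\,\mathbf 1_{\{i\le T\}}$ has cost $(1+T)|F^{-T}e|$. Under (C2), this tends to zero as $T\to\infty$, uniformly for bounded $e$.

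**Lemma 1.** *Assume (C2). Let $I\subset\{1,2,\dots\}$, let $(\alpha_i)$ be nonnegative and finitely supported, and let $\eta>0$. There are $T,b,c>0$ such that every $e\in E_+$ admits a sequence $\xi$ supported in $[0,T]$, with $\sup_i|\xi_i|\le b$, $\mathrm{cost}(\xi)\le\eta$ and*
$$
\langle H_ie,H\xi_i\rangle\ge|H_ie|\max(\alpha_i,\,c|H\xi_i|)\qquad(i\in I). \tag{14}
$$

*Proof.* We use induction on the codimension of $Z_I=\bigcap_{i\in I}\ker H_i$ in $E_+$. For $e\in Z_I$, take $\xi=0$. This settles codimension zero.

Condition (14) is unchanged when $e$ is multiplied by a positive number or translated by an element of $Z_I$. We may thus take $e$ in the unit sphere of $Z_I^\perp$. By compactness, it suffices to treat $e$ in a neighborhood of a fixed point $e^*$ of that sphere.

Let $I'=\{i\in I:H_ie^*=0\}$. Then $Z_{I'}$ contains both $Z_I$ and $e^*$. The induction hypothesis for $I'$ and $\eta/2$ gives constants $T',b'$ and $c'\le1/2$, and a sequence $\xi'$ for each $e$. Enlarge $T'$ so that $\alpha_i=0$ for $i>T'$.

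The set $I''=(I\setminus I')\cap[1,T']$ is finite. So there are a neighborhood of $e^*$ and $\beta>0$ such that, on this neighborhood,
$$\beta|H_ie|\ge\alpha_i+3\|H\|b'\qquad(i\in I'').$$
Put
$$\xi_i=\xi_i'+\beta F^{-i}e\,\mathbf 1_{\{i\le T\}},$$
where $T\ge T'$ is large enough for the second term to cost at most $\eta/2$.

For $i\in I\setminus I''$, the sequence $\xi'$ satisfies (14) with $c'$. Adding a nonnegative multiple of $H_ie$ to $H\xi_i'$ preserves this.

For $i\in I''$, put $t=\beta|H_ie|$ and $h=\|H\|b'$. The left side of (14) is at least $|H_ie|(t-h)$. Since $t-h\ge\alpha_i$ and $t-h\ge(t+h)/2\ge|H\xi_i|/2$, (14) holds again. ∎

**Lemma 2.** *Assume (C2). For all $\Theta,\rho,\epsilon>0$ there are $T$ and $\rho'\ge\rho$ such that*
$$
\mathbb M_{k-1}\big(r_k\le\rho,\ \ r_{k-i}>\rho'\text{ for }1\le i<T\big)\le\epsilon .
$$

*Proof.* By (11),
$$\mathbb M_{k-1}(|W'_{k-i}|>t)\le N^i\Pr(|W_1|>t).$$
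Choose $\Theta_1$, depending only on $N,Q,\epsilon$, so that the bounds $|W'_{k-i}|\le\Theta_1(1+i)$ all hold outside an event of mass $\epsilon/3$. Put $\kappa=\exp(-\|Q^{-1}\|(\Theta_1+1))$, and choose an integer $J\ge3^{d+1}/(\kappa\epsilon)$.

*The perturbations.* By detectability, there is $w\in E_+$ with $|Hw|=1$. For $0\le u<J$, put
$$\zeta_i^u=3\rho u\,F^{-i}w\,\mathbf 1_{\{i\le T_0\}},$$
with $T_0$ so large that each $\zeta^u$ costs at most $1/2$.

Apply Lemma 1 with $I=\{1,2,\dots\}$, $\alpha_i=4\max_u|H\zeta^u_i|$ and $\eta=1/2$. Let $b,c$ be its constants, and take $T$ so that all these sequences vanish for $i\ge T$.

Tile $E_+$ by cubes of side $b+3\rho J|w|$. To each cube attach the sequence $\xi$ that Lemma 1 gives for its center $\bar e$. Let $\mathcal A$ be the event of the lemma, intersected with the above noise bounds and with the event $\mathcal E$ of (12) for $\epsilon/3$. It remains to show that $\mathbb M_{k-1}(\mathcal A)\le\epsilon/3$ when $\rho'$ is large.

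*Earlier residuals do not increase.* Take a trajectory in $\mathcal A$ with $e_k$ in the cube of center $\bar e$, and put $z_i=Hx_{k-i}-Y_{k-i}$. By (12), $|z_i-H_i\bar e|$ is bounded by a constant independent of $\rho'$. For $1\le i<T$ and $\rho'$ large, the unit vectors along $z_i$ and $H_i\bar e$ therefore differ by at most $c/2$. By (14),
$$\langle z_i,H\xi_i\rangle\ge\tfrac12|z_i|\max(\alpha_i,c|H\xi_i|).$$
If also $\rho'\ge2\|H\|b/c$, then
$$
|z_i-H\xi_i|\le|z_i|-\frac{\langle z_i,H\xi_i\rangle}{|z_i|}+\frac{|H\xi_i|^2}{2|z_i|}\le|z_i|-\frac{\alpha_i}4 .
$$
So, for every $u$, the shift $x_{k-i}\mapsto x_{k-i}-\xi_i-\zeta_i^u$ increases no residual before time $k$. It therefore does not decrease $\prod_{l<k}s_l(r_l)$.

*Counting.* On each cube the shift is a translation of the noises $W'$. Its cost is at most one, so it multiplies their Gaussian density by at least $\kappa$.

For a fixed cube the $J$ images are disjoint, because their final residual vectors lie in balls of radius $\rho$ whose centers are at least $3\rho$ apart. The shift moves $e_k$ by at most one side length, so a trajectory belongs to the images of at most $3^d$ cubes. As $\mathbb M_{k-1}$ is a probability, $J\kappa\,\mathbb M_{k-1}(\mathcal A)\le3^d$. ∎

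**Lemma 3.** *Assume (C1) or (C2). For all $\Theta,\rho,\epsilon>0$ there are $T,R$ such that*
$$\mathbb M_{k-1}(r_k\le\rho,\ |x_k-X_k|>R)\le\epsilon .$$

*Proof.* Under (C1), this follows from (12) with $i=0$.

Under (C2), we claim that for each $q\ge0$ and all $\Theta,\rho,\epsilon$ there are $T$ and $\rho'\ge\rho$ such that
$$
\mathbb M_{k-1}\big(r_k\le\rho,\ \#\{0\le i<T:r_{k-i}\le\rho'\}\le q\big)\le\epsilon .
$$
For $q=0$ the event is empty.

For the induction step, Lemma 2 gives $T_1,\rho_1$ such that, outside mass $\epsilon/2$, the event $r_k\le\rho$ implies $r_{k-i}\le\rho_1$ for some $1\le i<T_1$. Apply the claim for $q-1$ at each of these times, with parameters $\Theta(1+T_1)$, $\rho_1$ and $\epsilon N^{-T_1}/(2T_1)$. By (11), the exceptional events have total $\mathbb M_{k-1}$-mass at most $\epsilon/2$. Outside them, time $k$ and at least $q$ earlier times are counted. This proves the claim.

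Now take $q=q_*$ and apply (12) and (13). ∎

We can now prove the proposition under (C1) or (C2). Since $N>\Lambda$, there are $\epsilon_0\in(0,1)$ and $a,\kappa_0>0$ with
$$N(1-\epsilon_0)^{N-1}/(1+\varepsilon_a)\ge\Lambda e^{\kappa_0}.$$
Choose $n_1$ with $(1-\epsilon_0)^{N^{n_1}}\le\delta/2$.

Suppose first that $v_l(\rho+a)\ge1-\epsilon_0$ for all $k-n<l\le k-n_1$. Proposition 1(b) and superadditivity give
$$
G_{k-n,k}(\rho)\ge\kappa_0(n-n_1-1)-\log\Lambda-A\log(1+n)-A'n_1 .
$$
Fix $n>n_1$ so that this is at least $G$. This choice does not involve $\Theta$ or $\rho$.

Otherwise, $v_l(\rho+a)<1-\epsilon_0$ for one such $l$. By Proposition 1(c), Lemma 3 and (11), for all $\rho_1,\epsilon$ there is $R_1$ such that
$$\mu_j(|x-X_j|>R_1)\le v_j(\rho_1)^N+\epsilon\qquad(k-n<j\le k).$$
By regularity, there is then $\rho_2$ such that
$$v_{j+1}(\rho_2)\le\mu_j(|x-X_j|>R_1)+\epsilon\qquad(k-n<j<k).$$
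Iterate these two inequalities from time $l$ to time $k$. The number of iterations lies between $n_1$ and $n$. For $\epsilon$ small we obtain $\mu_k(|x-X_k|>R)\le\delta$.

#### 3) Case (C3)

Here $\Lambda=1$. Fix $a$ with $\varepsilon_a\le1/3$, and put $\bar s_l=s_l(\rho)$. Say that a trajectory makes a *visit* at time $l$ if $r_l\le\rho+a$. Its factor $s_l(r_l)$ is at most $N$ at a visit, and at most $\bar s_l$ otherwise.

**Lemma 4.** *For all $q\ge0$, $\delta\in(0,1)$ and $G>0$ there is $n$, depending only on $q,\delta,G,N,A$, with the following property. If*
$$
\mathbb M_l\big(\text{at most }q\text{ visits in }(i,l]\big)\ge\delta\qquad(i\le l\le i+n), \tag{15}
$$
*then $G_{i,i+n}(\rho)\ge G$.*

*Proof.* We use induction on $q$.

For $q=0$, let $\phi_l$ be the mass in (15), and let $\phi_l'$ be the $\mathbb M_{l-1}$-mass of the same event. Then $\delta/N\le\phi_l'\le\phi_{l-1}$. Proposition 1(d) gives
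$$
\phi_l\le\bar s_l\phi_l'-\tfrac12(\phi_l')^N\le(1-c)\,\bar s_l\phi_{l-1},\qquad c=\frac{(\delta/N)^{N-1}}{2N}.
$$
Hence $\prod_{i<l\le i+n}\bar s_l\ge\delta e^{cn}$. The coarsest partition gives
$$G_{i,i+n}\ge cn+\log(\delta/N)-A\log(1+n),$$
which exceeds $G$ for $n$ large.

Now let $q\ge1$, and let $n_0$ correspond to $(q-1,\delta/2,1)$. Take $n=hn_0$, and cut $(i,i+n]$ into $h$ intervals of length $n_0$. Put
$$f_l=\mathbb M_{l-1}(\text{the first visit after time }i\text{ occurs at time }l).$$
Call an interval $(j,j+n_0]$ *quiet* if $f_l\le\epsilon:=\delta N^{-n_0}/(2n_0)$ throughout it.

A trajectory counted in (15) has at most $q-1$ visits in $(j,l]$, unless its first visit lies there. In a quiet interval, (11) bounds the mass of these exceptions by $\delta/2$. Each quiet interval thus has gain at least $1$.

Put $\eta=1/(2+2A'n_0)$. If at most $\eta h$ intervals are not quiet, then
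$$G_{i,i+n}\ge(1-\eta)h-\eta hA'n_0=h/2.$$

Otherwise there are times $l_1<\dots<l_u$, with $u>\eta h$, at which $f_l>\epsilon$. Put $\Pi_l=\prod_{i<j<l}\bar s_j$. For $i<j\le l$,
$$f_l\le(\Pi_l/\Pi_j)\;\mathbb M_{j-1}(\text{the first visit after time }i\text{ occurs at time }l).$$
These events are disjoint as $l$ varies, so $\sum_{l\ge j}f_l/\Pi_l\le1/\Pi_j$.

Let $S_w=\sum_{w'\ge w}1/\Pi_{l_{w'}}$. Taking $j=i+1$ gives $S_1\le1/\epsilon$. Taking $j=l_w$ gives $\epsilon S_w\le S_w-S_{w+1}$. Hence $\Pi_{l_u}=1/S_u\ge\epsilon e^{\epsilon(u-1)}$, and
$$
G_{i,l_u}\ge\epsilon(\eta h-1)+\log\epsilon-A\log(1+n). \tag{16}
$$

It remains to control $(l_u,i+n]$. By (15) at time $i+n$,
$$\delta\le N^q\max_{|\mathcal S|\le q}\ \prod_{l\in(l_u,i+n]\setminus\mathcal S}\bar s_l .$$
Partitioning at the points of a maximizing set $\mathcal S$ gives
$$
G_{l_u,i+n}\ge\log(\delta N^{-q-1})-(q+1)A\log(1+n). \tag{17}
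$$
The sum of (16) and (17) tends to infinity with $h$. In both cases, the gain exceeds $G$ for $h$ large. ∎

To conclude, choose $\delta_0,\epsilon>0$ with
$$N^{q_*}\delta_0+2\epsilon\le\min\{\delta,1/(2N)\}.$$
Let $T=n$ be given by Lemma 4 for $(q_*,\delta_0,G)$, and take $\mathcal E$ as in (12).

Using (12) and (13), construct $R_1<R_2<\cdots$ and numbers $\rho_u\ge\rho$ such that, on $\mathcal E$:

- if $|e_k|\le R_u$, then $r_l\le\rho_u$ throughout $(k-n,k]$;
- if $|e_k|>R_{u+1}$, then $r_l\le\rho_u+a$ at no more than $q_*$ of these times.

For some $u\le N^n/\epsilon+1$, the event $\{R_u<|e_k|\le R_{u+1}\}$ has $\mathbb M_{k-n}$-mass at most $\epsilon N^{-n}$. Put $\mathcal F=\mathcal E\cap\{|e_k|>R_{u+1}\}$ and $\phi_l=\mathbb M_l(\mathcal F)$. By (11),
$$v_l(\rho_u)\le\phi_{l-1}+2\epsilon .$$

If $\phi_l\ge\delta_0$ for all $k-n\le l\le k$, then Lemma 4 gives $G_{k-n,k}(\rho)\ge G$.

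Otherwise $\phi_j<\delta_0$ for some $j$. We show by induction that $\phi_l\le N^{q_*}\delta_0$ for $j\le l\le k$. If this holds up to time $l-1$, Proposition 1(b) gives $s_{l'}(\rho_u+a)\le\frac12+\frac13<1$ for $j<l'\le l$. A trajectory in $\mathcal F$ therefore gains a factor at most $N^{q_*}$ over $(j,l]$, which proves the bound at time $l$.

By (12), we obtain $\mu_k(|x-X_k|>R_{u+1}+D)\le\delta$. Since $u$ is bounded, one radius $R$ serves in all cases. ∎

### Proof of Theorem 2

#### 1) Finite clouds follow the flow

Fix $T$. Condition on $(X,Y)$ and on the cloud at time $k-T$, and start a flow from $\hat\mu_{k-T}$. For $0\le f\le1$ and $k-T\le l\le k$,
$$
\mathrm E|\hat\mu_l(f)-\mu_l(f)|^2\le C_T/M. \tag{18}
$$
This is the usual interaction-graph argument [17]. Trace backwards the parents of all proposals behind two given particles at time $l$. Each generation contains at most $2N^T$ indices. With probability $1-O(1/M)$, no index is repeated within any generation after $k-T$.On that event, the two particles are independent with law $\mu_l$. This determines the first two moments of $\hat\mu_l(f)$ up to $O(1/M)$, and (18) follows. The same argument applies to the flow started from $\mu_0$, for $l\le T$.

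Given the past, the particles at time $k$ are independent, with a common law at most $N\hat\mu_{k-1}P$. By (9), $\mathrm E\hat\mu_k(U^2)$ is bounded. Chebyshev's inequality then gives
$$\hat\mu_k(U)\le\hat\mu_{k-1}(U)/2+C_0+1$$
except with probability $C/M$. So all clouds up to time $M^\gamma$ are admissible, except with probability $CM^{\gamma-1}$.

#### 2) The near mass is rarely small

Apply Proposition 3 with $\delta=1/2$ and $G=A'+3$, and call its window length $n-1$. Let $\Theta$ be fixed below, and take $\rho$ from Proposition 2. Suppose that $k$ is $\Theta$-regular, and use Proposition 3 at the $2\Theta$-regular time $k-1$.

In the first alternative, one more step and Proposition 1(a) give $m_k\ge c_1$, for a constant $c_1>0$. In the second, $G_{k-n,k}(\rho)\ge3$. Use (8) at regular times and (7) at the others. For some $T\ge n$, every flow started from an admissible law at time $k-T$ then satisfies
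$$
\log m_k\ge\min\{\log c_1,\ \log m_{k-n}+3-D_k\}, \tag{19}
$$
where
$$D_k=\Gamma_{k-n,k}+(A'n+3)\,\mathbf 1_{\{k\text{ is not }\Theta\text{-regular}\}} .$$

We compare (19) with a queueing recursion, as in [16]. Define
$$
\ell_k=\begin{cases}\log\big(2/\mu_0(B_0)\big)+A'k+\Gamma_{0,k},&k<T,\\[2pt]
\max\{\log(2/c_1),\ \ell_{k-n}+D_k-1\},&k\ge T.\end{cases}
$$

By superadditivity, $\sum_{u<h}\Gamma_{k-(u+1)n,\,k-un}\le\Gamma_{k-hn,k}$. The number of irregular times among $k,k-n,\dots,k-(h-1)n$ is at most
$$
\Theta^{-2}\sum_{u<h}\sum_i\frac{|\omega_{k-un-i}|^2}{(1+i)^2}=\Theta^{-2}\sum_l\beta_l|\omega_l|^2,
$$
where $0\le\beta_l\le2$ and $\sum_l\beta_l\le2h$.

The centered Gaussian sequence $(\omega_l)$ has a bounded covariance operator on $\ell^2$, since $X^-$ is a summable convolution of $W$. So $\mathrm E\exp(t\sum_l\beta_l|\omega_l|^2)\le e^{Cth}$ for small $t>0$. Also $-\log\mu_0(B_0)\le C(1+|X_0|^2)$.

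Choose $\theta_1>0$ small and then $\Theta$ large. Hölder's inequality gives, for every $k_0<T$,
$$
\mathrm E\exp\Big\{\theta_1\Big(\max(\ell_{k_0},0)+\sum_{u<h}(D_{k-un}-1)\Big)\Big\}\le Ce^{-\theta_1h/2}.
$$
Unrolling the recursion and summing over $h$ yields $\sup_k\mathrm Ee^{\theta_1\ell_k}<\infty$.

Fix $\gamma<\min(1/2,\theta_1/5)$, and put $\hat m_k=\hat\mu_k(B_k)$. By union bounds, the following hold for all $k\le M^\gamma$ with probability $1-o(1)$ as $M\to\infty$:

- the clouds are admissible;
- $\ell_k\le\frac15\log M$;
- the flows in (18) approximate the masses $\hat m_l$ within $M^{-1/4}$.

On this event, and for $M$ large, $\hat m_k\ge e^{-\ell_k}$ for all $k\le M^\gamma$. Indeed, suppose this holds at time $k-n$. The flow started at $k-T$ then has $m_{k-n}\ge e^{-\ell_{k-n}}/2$. By (19), $m_k\ge2e^{-\ell_k}$, and hence $\hat m_k\ge e^{-\ell_k}$. For $k<T$, use (7) instead. Therefore
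$$
\Pr(\hat m_k<e^{-t})\le Ce^{-\theta_1t}+o(1), \tag{20}
$$
uniformly in $k\le M^\gamma$ and $\sigma$. For $M=\infty$, this holds at all times and without the $o(1)$ term.

#### 3) Most of the cloud is near the state

Let $\delta>0$. Apply Proposition 3 again with this $\delta$ and a large $G$, which gives a new $n$. Choose a new $\Theta$ such that each time is $\Theta$-regular with probability at least $1-\delta$. Take the corresponding $\rho$, $T$ and $R$, and consider the flow started from $\hat\mu_{k-T}$.

At a regular time, the second alternative and (8) imply
$$0\ge\log m_k\ge\log m_{k-n}+G-\Gamma_{k-n,k}.$$
By (18), (20) and the exponential moment of $\Gamma$, this has probability at most $Ce^{-\theta_1G/2}+e^{-\theta G/2}+o(1)$, where $C$ does not depend on $G$. Choose $G$ so that the first two terms sum to at most $\delta$.

A last use of (18) gives
$$\Pr(|\hat x_k-X_k|>R)\le3\delta+o(1)\qquad(T\le k\le M^\gamma).$$
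The cases $k<T$ and $M$ bounded involve only finitely many times. For these, the conditional law of $\hat x_k$ is at most $N^k\mu_0P^k$, and it suffices to enlarge $R$. ∎

### Proof of Corollary 1

Stack $L$ consecutive states, completing the initial block with independent Gaussian coordinates. This gives a model of the form (1), with positive definite state noise. Its transition matrix is
$$(x_1,\dots,x_L)\mapsto(Fx_L,\dots,F^Lx_L),$$
and its observation matrix is $\mathrm{diag}(H,\dots,H)$. The block algorithm is Algorithm 1 for this model.

The nonzero eigenvalues are those of $F^L$, so (2) becomes $\Lambda^L$. The nondecaying subspace is $\{(Fe,\dots,F^Le):e\in E_+\}$. For $L\ge d$, detectability and the Cayley–Hamilton theorem show that the observation matrix is one-to-one on it. So (C1) holds, and Theorems 1 and 2 apply. ∎

### Proof of Proposition 4

Put $\Delta_k=x_k^{\rm SIR}-X_k$. For $k\ge2$, all proposals have the same parent, so selection sees a proposal noise $W'$ only through $HW'$. The Gaussian vector $(I-KH)W'$ is independent of $HW'$.

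Let $\eta_k$ be the value of $(I-KH)W'$ for the selected proposal. The $\eta_k$, $k\ge2$, are thus i.i.d. Gaussian, and independent of $(X,Y,\Delta_1)$. The same decomposition for the Gaussian proposal law at time $1$ shows that $\Delta_1$ is tight as $M'\to\infty$.

If $\Delta_{k-1}$ is tight, the smallest residual $|H\Delta_k|$ tends to zero in probability. By induction, for each fixed $k\ge2$,
$$
\Delta_k=(I-KH)F\Delta_{k-1}+\eta_k-(I-KH)W_k+o_{\Pr}(1).
$$

Let $u$ be a left eigenvector of $(I-KH)F$ for $z$. Then $u(I-KH)\ne0$, so $u\eta_2$ is a nonzero Gaussian variable in $\mathbb C$. It gives probability at most $Ct$ to every disc of radius $t$.

Up to $o_{\Pr}(1)$, the variable $u\Delta_k$ is the sum of $z^{k-2}u\eta_2$ and a variable independent of $\eta_2$. The bound follows. ∎
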